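# Dynamics Adaptation from One Smooth Deterministic Source: Sharp Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider imitation learning with demonstrations from one inaccessible source domain and a target domain with different dynamics. The source is smooth and deterministic, with $d$ state coordinates and $m\ge2$ action coordinates. The state reward is unknown and the action cost is known. The expert is optimal and nondegenerate, its value function has $\beta+1\ge4$ derivatives, and its actions are perturbed by Gaussian noise at independently sampled states. We assume that the actuated directions connect the states, apart from coordinates on which actions have no immediate effect.

From $2n$ demonstrated transitions we construct one reward whose optimal policy has regret $O(\eta_n+\varepsilon^*)$ in *every* target domain. Here
$$\eta_n=(\log n/n)^{\frac{\beta+1}{2\beta+d}}\ \ \text{if } m\ge3,\qquad \eta_n=(\log^2 n/n)^{\frac{\beta+1}{2\beta+d}}\ \ \text{if } m=2 .$$
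The term $\varepsilon^*$ charges the optimal target policy only for leaving the covered region or altering the unactuated coordinates. It can be zero however large the shift is. When the expert has a trapping region, we prove matching local lower bounds for both terms, including the logarithms. In this model, three actuators give the same rate as full actuation, and demonstrations give a strictly better rate than noisy reward labels at the same states.

## 1 Introduction

Imitation Learning (IL) replaces reward design by expert demonstrations. Demonstrations are expensive, so one would like to collect them once and reuse them when the dynamics change. Liu et al. (2023) pose this problem in a demanding form. There is one source domain, the learner cannot interact with it, and no reward is observed. The goal is to approach the optimal policy $\pi^*$ of the target domain. Their algorithm, DYNAIL, adds the log-ratio of the two transition kernels to an adversarial imitation reward. Their analysis bounds a population divergence in the source domain, in terms of the KL divergence between the kernels along $\pi^*$.

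This leaves the motivating case open. In deterministic continuous control, the KL divergence is infinite as soon as the dynamics differ, and Liu et al. note that their support assumption may fail there. The shifts of interest, such as a broken joint, are also large. It is not evident that any target guarantee is possible, since an optimal expert shows one action per state and many rewards explain the same actions (Ng & Russell, 2000).

We illustrate our approach with a wheeled robot that is demonstrated on a dry road and deployed on ice. The optimality of the expert's action reveals the derivative of its value function in two directions: driving and turning. Ice moves the robot in a third direction, sideways. A parking maneuver produces a sideways displacement from the first two directions, so integrating along the maneuver recovers the missing value difference. The statistical question is how much noise this integration accumulates. We show that averaging over many maneuvers makes the rate independent of how complicated the maneuvers must be.

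### 1.1 Main contributions

All results concern the model of Section 2: a smooth deterministic source, a known action cost, and Assumptions 1 and 2.

- (**Algorithm**) We turn the demonstrations into a transition reward that is then optimized in the target (Algorithm 1). The construction needs no source interaction, no parametric reward class, and no knowledge of the actuators' geometry.

- (**Theoretical guarantees**) We prove a finite-sample oracle inequality for the *target* return, simultaneously for all targets, including stochastic and discontinuous ones (Theorem 4.1). The main tool is Lemma A.4. It converts qualitative connectivity into a sharp variance bound, with no dependence of the rate on the depth of the Lie brackets involved.

- (**Lower bounds**) Around every such source with a trapping region, both terms of the inequality are unimprovable (Theorem 4.2). The extra logarithm for two actuators is necessary. Replacing the demonstrated actions by noisy reward labels makes the rate polynomially worse.

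### 1.2 Related work

**Domain adaptation in IL.** Viano et al. (2021) and Liu et al. (2023) give bounds that grow with a distance between the dynamics, as do Eysenbach et al. (2021) for known rewards. We retain the idea of Liu et al. that only the discrepancy along $\pi^*$ should matter, but we measure a different discrepancy.

**Reward transfer.** The closest antecedent is Fu et al. (2018). They identify a state-only reward from an exactly known maximum-entropy policy, under deterministic dynamics and a decomposability condition. Our Assumption 2 is a differential analogue of that condition. Cao et al. (2021) and Rolland et al. (2022) characterize identifiability in finite regularized MDPs. Finite-sample transfer guarantees use several source domains (Schlaginhaufen & Kamgarpour, 2024; Villin et al., 2026), or one source with an anchor normalization of the reward (Hao et al., 2026). These works use finite action sets and regularized experts. We know of no earlier sharp nonparametric rate for single-source transfer in continuous control.

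**Inverse optimal control.** Fitting parametric costs to local optimality conditions is standard (Keshavarz et al., 2011; Levine & Koltun, 2012). Yu & Ni (2026) describe the ambiguity caused by underactuation in linear-quadratic problems. Jean et al. (2018) study uniqueness of sub-Riemannian costs. That a function is determined by its derivatives along connecting vector fields goes back to Chow (1939); see also Harms (2012).

**Tools.** We use potential shaping (Ng et al., 1999), minimax affine estimation (Donoho, 1994), residual correction (Robins et al., 1994), pessimism (Jin et al., 2021), and the rank argument of Sussmann (1973). Lemma A.4 adapts the method of random paths for electrical networks (Lyons & Peres, 2016). The contrast between two and three dimensions also appears in estimation on lattices (Barooah & Hespanha, 2007). Hall & Yatchew (2007) show that derivative data can improve nonparametric rates.

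## 2 Background and Problem Setting

### 2.1 Markov Decision Process and Imitation Learning

States lie in $\mathbb R^d$ and actions in $\mathbb R^m$, with $2\le m\le d$. The discount factor $\gamma\in(0,1)$ is known. The reward is $r(s)-c(a)$, where $r$ is bounded, continuous and unknown. The known action cost $c$ is smooth ($C^\infty$), with $c\ge c(0)=0$ and $c(a)\to\infty$ as $|a|\to\infty$. An example is $c(a)=|a|^2/2$.

The source has unknown smooth dynamics $s'=F(s,a)$ and optimal value function $V$. For a bounded continuous $W$, put
$$Q_W(s,a)=\gamma W(F(s,a))-c(a),\qquad U_W(s)=\max_aQ_W(s,a).$$
The Bellman equation reads $r=V-U_V$. Thus $r$ and $V$ determine each other, and we index problems by $V$.

A *target domain* is any MDP on a subset of $\mathbb R^d$ with the same reward and discount. Its initial law, transition kernel and allowed actions are arbitrary, except that the allowed actions lie in a bounded set. Write $J(\pi)=\mathbb E_\pi\sum_t\gamma^t(r(s_t)-c(a_t))$ for the target return. The learner never observes rewards. It can optimize in the target any reward that it specifies, and we count only demonstrations.

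### 2.2 Expert Demonstrations

Let $\pi_{\exp}(s)$ maximize $Q_V(s,\cdot)$, and let $T(s)=F(s,\pi_{\exp}(s))$. We observe $2n$ independent transitions
$$s_i\sim p,\qquad a_i=\pi_{\exp}(s_i)+\sigma\xi_i,\qquad s_i'=F(s_i,a_i).$$
Here $p$ is an unknown density on a known closed cube $\Omega$, and the $\xi_i$ are standard Gaussian vectors independent of the states. The noise perturbs the expert's intended action, as in noise-injected data collection (Laskey et al., 2017).

**Assumption 1** (Regularity). For every $s\in\Omega$, the maximizer $\pi_{\exp}(s)$ is unique, the matrix $S(s)=-\nabla_a^2Q_V(s,\pi_{\exp}(s))$ is positive definite, and $\partial_aF(s,\pi_{\exp}(s))$ has rank $m$. The map $T$ is injective on $\Omega$ with invertible Jacobian. For a known integer $\beta\ge3$ and a known $L$,
$$\|V\|_{C^{\beta+1}(\mathbb R^d)}<L,\qquad \|\pi_{\exp}\|_{C^\beta(\Omega)}<L,\qquad \sup_\Omega|T|<L .$$
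Moreover, $p$ is $L$-Lipschitz on $\Omega$, $1/L\le p\le L$, and $0<\sigma\le L$.

### 2.3 Dynamics Adaptation in Imitation Learning

For $x=T(s)$, define $G(x)=\partial_aF(s,\pi_{\exp}(s))$. Its columns $g_1,\dots,g_m$ are $C^\beta$ vector fields. They give the directions in which the expert could have moved its next state.

**Assumption 2** (Connectivity). There are a nonempty open set $D\subset T(\operatorname{int}\Omega)$ and a smooth submersion $z:\mathbb R^d\to\mathbb R^{d-e}$ such that:

1. $z(F(s,a))$ does not depend on $a$.
2. Any two points of $D$ with equal $z$ are joined inside $D$ by finitely many integral curves of $\pm g_1,\dots,\pm g_m$.

We call the level sets of $z$ *leaves*. They have dimension $e$, and the $g_l$ are tangent to them. The case $e=d$, with a single leaf, is allowed. The learner knows neither $z$ nor $D$.

For smooth fields, the Chow–Rashevskii theorem gives condition 2 whenever each leaf meets $D$ in a connected set and the iterated Lie brackets of the $g_l$ span the leaf's tangent spaces (Chow, 1939). Section 5 gives examples.

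## 3 Our Algorithm

### 3.1 Reward shaping with dynamics shift

Define $\Phi(s,s')=\gamma V(s')-U_V(s)$, so that $|\Phi|\le2L$. The Bellman equation gives $r(s)=\Phi(s,s')+V(s)-\gamma V(s')$ for every $s'$. Hence, in every target,
$$J(\pi)=\mathbb E V(s_0)+\mathbb E_\pi\sum_t\gamma^t\big(\Phi(s_t,s_{t+1})-c(a_t)\big).\tag{1}$$
For $s\in\Omega$,
$$\Phi(s,s')=c(\pi_{\exp}(s))+\gamma\big(V(s')-V(T(s))\big).$$
We therefore need to compare the state that the target reaches with the state that the expert would have reached. The demonstrations inform us through the first-order condition
$$\gamma\,(G^\top\nabla V)(T(s))=\nabla c(\pi_{\exp}(s)).$$
This supplies only $m$ of the $d$ derivatives of $V$, along directions that themselves depend on the unknown expert.

### 3.2 Estimating the adapted reward

Set $\Lambda=\log n$ if $m=2$ and $\Lambda=1$ otherwise. Define
$$h=\Big(\frac{\Lambda\log n}{n}\Big)^{1/(2\beta+d)},\qquad \eta_n=h^{\beta+1},\qquad b=h^\beta\log n .$$

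**Cloning the expert.** Use the first $n$ transitions. Partition $\Omega$ into congruent cubes with side in $[h,2h]$. On each cube, fit the actions by a least-squares polynomial of degree $\beta-1$, obtaining $\widehat\pi_0$. Let $\widehat p$ be the maximum of $1/L$ and the histogram density estimate.

Let $\widehat F$ interpolate the transitions whose state-action pairs lie in $\Omega\times[-L,L]^m$. Choose it with $C^{2(d+m)+1}$ norm on that box within $1$ of the infimum. Define $\widehat Q_W$ using $\widehat F$ in place of $F$.

**Listing the plausible experts.** Let $\Theta$ consist of the pairs $\theta=(W,\varpi)$ with
$$\|W\|_{C^{\beta+1}}\le L,\quad \|\varpi\|_{C^\beta}\le L,\quad \|\varpi-\widehat\pi_0\|_\infty\le b,\quad \sup_{s\in\Omega}|\nabla_a\widehat Q_W(s,\varpi(s))|\le\eta_n .$$
Each pair proposes the value $\Phi_\theta(s,s')=\gamma W(s')-\widehat Q_W(s,\varpi(s))$.

**Correcting with residuals.** For bounded $w:\Omega\to\mathbb R^m$, define
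$$\widehat I(w)=\frac1n\sum_{i=n+1}^{2n}\frac{w(s_i)\cdot(a_i-\widehat\pi_0(s_i))}{\widehat p(s_i)},\qquad N(w)=\|w\|_1+\Big(\frac{h^{d-2}}{\Lambda}\Big)^{1/2}\|w\|_2+h^{d-1}\|w\|_\infty .$$
For a pair $(s,s')$ and an intercept $\nu\in\mathbb R$, put
$$B(\nu,w)=\sup_{\theta\in\Theta}\Big|\Phi_\theta(s,s')-\nu-\int_\Omega w\cdot(\varpi-\widehat\pi_0)\Big|+C_1\eta_nN(w).\tag{2}$$
The constant $C_1$ comes from Lemma A.2 and depends only on $d,m,\beta,L,\Omega$. The function $B$ is convex, and it uses only the first half of the data.

**Algorithm 1** (Leafwise adapted imitation)

1. Compute $\widehat\pi_0$, $\widehat p$, $\widehat F$ and $\Theta$.
2. Fix a $1/n$-net of $\Omega\times[-L,L]^d$ with $O(n^{2d})$ points. At each net point, minimize (2) to accuracy $\eta_n$ and set $\widehat\Phi=\nu+\widehat I(w)-B(\nu,w)$.
3. Extend $\widehat\Phi$ to $\Omega\times[-L,L]^d$ by nearest net points, and clip it to $[-2L,2L]$. Set $\widehat\Phi=-2L$ elsewhere, and everywhere if $\Theta$ is empty.
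4. Given a target, return an $\eta_n$-optimal policy $\widehat\pi$ for the reward $\widehat\Phi(s,s')-c(a)$.

Steps 1–3 do not involve the target.

## 4 Theoretical Analysis

**Definition 4.1** (Leaf discrepancy). Fix a compact set $K\subset D$. If $s\in\Omega$ and $T(s)\in K$, let
$$\Delta(s,s')=\min\Big\{1,\ \operatorname{dist}\big(s',\,\{x\in K:z(x)=z(T(s))\}\big)\Big\}.$$
Otherwise let $\Delta(s,s')=1$. For a target policy $\pi$, define
$$\varepsilon(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_t\gamma^t\Delta(s_t,s_{t+1}),\qquad \varepsilon^*=\varepsilon(\pi^*).$$

A transition costs nothing if it lands anywhere in $K$ on the expert's leaf. When $e=d$, only coverage matters. Let $\mathcal V_\rho=\{V':\|V'-V\|_{C^{\beta+1}}\le\rho\}$.

**Theorem 4.1.** *Under Assumptions 1 and 2, for every compact $K\subset D$ there are $C$ and $n_0$ with the following property. For $n\ge n_0$, with probability at least $1-1/n$, simultaneously for all target domains and all target policies $\pi$,*
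$$J(\pi)-J(\widehat\pi)\le C\big(\eta_n+\varepsilon(\pi)\big).\tag{3}$$
*The constants depend on the source problem, including $\gamma$, and on $K$. They do not depend on the target. For some $\rho>0$, the same constants work when $V$ is replaced by any member of $\mathcal V_\rho$.*

Since $\Phi$ and $\widehat\Phi$ are bounded, (1) shows that (3) also holds in expectation.

**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold. Suppose also that a nonempty compact $K\subset D\cap\operatorname{int}\Omega$ is trapping, meaning $T(K)\subset\operatorname{int}K$. For every sufficiently small $\rho>0$ there is $c_1>0$ such that the following hold, even for learners that know $F$, $p$, $\sigma$, the target and the center of $\mathcal V_\rho$.*

*(a) There is one deterministic target with $\varepsilon^*=0$ throughout $\mathcal V_\rho$ in which, for large $n$, every learner has*
$$\sup_{V'\in\mathcal V_\rho}\mathbb E\big[J(\pi^*)-J(\widehat\pi)\big]\ge c_1\eta_n .$$

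*(b) Suppose $e<d$. For every small $\varepsilon>0$ there are a target and two members of $\mathcal V_\rho$, both with $\varepsilon^*\le\varepsilon$, such that every learner has expected regret at least $c_1\varepsilon$ under one of them, for every $n$.*

*(c) Suppose the learner observes the states $s_i$ and labels $r(s_i)+\sigma\xi_i$, with scalar Gaussian noise, instead of the transitions. In the target of (a), its worst-case expected regret over $\mathcal V_\rho$ is at least $c_1(\log n/n)^{(\beta+1)/(2\beta+d+2)}$ for large $n$.*

Our method also gives a reduction that applies to any cloning procedure.

**Proposition 4.3.** *Under Assumptions 1 and 2, suppose that $F$ is known and that a clone satisfies $\|\widehat\pi_0-\pi_{\exp}\|_\infty\le b$ for a known $b\in(0,1]$. One can construct a reward whose $b$-optimal policies satisfy $J(\pi)-J(\widehat\pi)\le C(b+\varepsilon(\pi))$ for every target and every $\pi$.*

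**Remark 4.1.** The proofs are in Appendix A. The usual uniform rate for regressing a $C^\beta$ policy is $(\log n/n)^{\beta/(2\beta+d)}$ (Stone, 1982), and Proposition 4.3 passes this rate on to transfer. Theorem 4.1 is polynomially faster.

The reason is that paths leaving a ball of radius $h$ can spread in $m$ directions. Relative to a single step of length $h$, the accumulated variance is of order $\int_1^{1/h}t^{1-m}dt$. This is logarithmic for $m=2$ and bounded for $m\ge3$. Once the paths have spread, any fixed number of further maneuvers changes only the constant.

## 5 Examples

**Fully actuated mechanical systems.** Let $s=(q,v)$ and
$$F(s,a)=\big(q+\tau v,\ v+\tau f(q,v)+\tau A(q)a\big),$$
with $A(q)$ invertible. Take $z=q$. The $g_l$ span the leaves, so under Assumption 1, Assumption 2 holds for any open box $D\subset T(\operatorname{int}\Omega)$. A target may change masses, friction or forces, or disable joints. As long as it keeps the position update, it has $\Delta=0$ on all transitions with $s\in\Omega$ and $T(s),s'\in K$.

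**A wheeled robot.** Let $F(s,a)=s+\tau(a_1\cos s_3,\ a_1\sin s_3,\ a_2)$ and $c=|a|^2/2$. At $V=0$, the fields $g_1,g_2,[g_1,g_2]$ span $\mathbb R^3$. This persists for every smooth $V$ of small $C^3$ norm, so $e=d$. Arbitrary slipping within the covered region is then free.

**Arbitrary bracket depth.** Let $F(s,a)=s/2+A(s)a$, $c=|a|^2/2$, $V=0$ and $\Omega=[-1,1]^d$. Then $G(x)=A(2x)$ can be any smooth bracket-generating family of $m$ independent fields. The cube $K=[-1/4,1/4]^d$ is trapping, so both theorems apply.

More generally, two actuators suffice after an arbitrarily small perturbation.

**Proposition 5.1.** *Let $c=|a|^2/2$, and let a smooth $V$ satisfy Assumption 1. Let $D$ be nonempty, open and connected, with closure in $T(\operatorname{int}\Omega)$. There are smooth $\widetilde F$, arbitrarily close to $F$ in any $C^k$ norm on bounded sets, such that $(\widetilde F,V)$ satisfies Assumptions 1 and 2 with $e=d$.*

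The constant in (3) may of course be large for such a perturbation.

## 6 Conclusion and future work

For the smooth sources considered here, one domain supports adaptation to arbitrarily large shifts within the covered part of its actuators' leaves. Given a trapping region, we determined the minimax rate of this adaptation and showed that shifts across leaves carry an unavoidable cost.

The result is statistical: we make no claim of computational efficiency, and we do not count target interaction. The rate deteriorates with dimension, and the constants are not explicit. Contact is allowed in the target but not in the source. Underactuated systems may have small leaves, in which case Theorem 4.2(b) limits transfer. Stochastic sources, dependent demonstrations and unknown action costs remain open.

## References

- P. Barooah and J. Hespanha. Estimation on graphs from relative measurements. *IEEE Control Systems Magazine*, 2007.
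- H. Cao, S. Cohen, and L. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.
- W.-L. Chow. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Math. Ann.*, 1939.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- B. Eysenbach, S. Chaudhari, S. Asawa, S. Levine, and R. Salakhutdinov. Off-dynamics reinforcement learning: Training for transfer with domain classifiers. *ICLR*, 2021.
- J. Fu, K. Luo, and S. Levine. Learning robust rewards with adversarial inverse reinforcement learning. *ICLR*, 2018.
- P. Hall and A. Yatchew. Nonparametric estimation when data on derivatives are available. *Ann. Statist.*, 2007.
- G.-Y. Hao, L. van der Laan, A. Bibaut, and N. Kallus. Reward transfer from inverse reinforcement learning: A coupled minimax approach. arXiv:2605.27834, 2026.
- P. Harms. The Poincaré lemma in subriemannian geometry. arXiv:1211.3531, 2012.
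- F. Jean, S. Maslovskaya, and I. Zelenko. On projective and affine equivalence of sub-Riemannian metrics. arXiv:1801.04257, 2018.
- Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.
- A. Keshavarz, Y. Wang, and S. Boyd. Imputing a convex objective function. *IEEE ISIC*, 2011.
- M. Laskey, J. Lee, R. Fox, A. Dragan, and K. Goldberg. DART: Noise injection for robust imitation learning. *CoRL*, 2017.
- S. Levine and V. Koltun. Continuous inverse optimal control with locally optimal examples. *ICML*, 2012.
- Z. Liu, L. Liu, B. Wu, L. Li, X. Wang, B. Yuan, and P. Zhao. Dynamics adapted imitation learning. *TMLR*, 2023.
- C. Lobry. Une propriété générique des couples de champs de vecteurs. *Czechoslovak Math. J.*, 1972.
- R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- F. Narcowich, J. Ward, and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 2005.
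- A. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- A. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.
- J. Robins, A. Rotnitzky, and L. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.
- P. Rolland, L. Viano, N. Schürhoff, B. Nikolov, and V. Cevher. Identifiability and generalizability from multiple experts in inverse reinforcement learning. *NeurIPS*, 2022.
- A. Schlaginhaufen and M. Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. *NeurIPS*, 2024.
- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- H. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. AMS*, 1973.
- L. Viano, Y.-T. Huang, P. Kamalaruban, A. Weller, and V. Cevher. Robust inverse reinforcement learning under transition dynamics mismatch. *NeurIPS*, 2021.
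- V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour, and G. Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.
- M. Yu and Y.-H. Ni. Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics. arXiv:2608.11932, 2026.

## A Proofs

Throughout, $n$ is large. The constant $C$ and the $O(\cdot)$ terms are independent of $n$, $h$, $\theta$ and the target.

### A.1 Facts about the estimators

**Lemma A.1.** *With probability at least $1-1/(2n)$,*
$$\|\widehat\pi_0-\pi_{\exp}\|_\infty\le C_0h^\beta,\qquad \|\widehat p-p\|_\infty\le C_0h,\qquad \|\widehat F-F\|_{C^1(\Omega\times[-L,L]^m)}\le1/n,$$
*where $C_0$ depends only on $d,m,\beta,L,\Omega$.*

*Proof.* There are $O(n)$ cubes, and $\sqrt{\log n/(nh^d)}\le h^\beta$. On each cube, consider the Gram matrix of the rescaled monomials of degree below $\beta$, divided by $n$ times the cube's volume. Its mean has eigenvalues in $[1/C,C]$. By Bernstein's inequality, its entries are within $Ch^\beta$ of their means with probability $1-O(n^{-3})$.

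The entry of the constant monomial, together with the Lipschitz bound on $p$, gives the histogram claim. The Taylor remainder of $\pi_{\exp}$ contributes $O(h^\beta)$ to each least-squares coefficient. The noise contributes a conditionally Gaussian term of variance $O(1/(nh^d))$. A union bound proves the first two claims.

The pairs $(s_i,a_i)$ have density bounded below on $\Omega\times[-L,L]^m$. With probability $1-O(n^{-2})$ they form an $\ell$-net of this box, where $\ell=C(\log n/n)^{1/(d+m)}$. Put $k=2(d+m)+1$. The difference $\widehat F-F$ has bounded $C^k$ norm and vanishes on the net.

We now use the argument of Narcowich et al. (2005). Take a subcube whose side is a large constant times $\ell$. The Taylor polynomial of $\widehat F-F$ of degree $k-1$ is $O(\ell^k)$ at the net points in this subcube. Markov's polynomial inequality makes it $O(\ell^k)$ throughout the subcube, with gradient $O(\ell^{k-1})$. Hence $\|\widehat F-F\|_{C^1}=O(\ell^{k-1})=O((\log n/n)^2)$. ∎

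**Lemma A.2.** *Condition on a first half of the data that satisfies Lemma A.1. There is $C_1=C_1(d,m,\beta,L,\Omega)$ such that, for each fixed bounded $w$, with probability at least $1-n^{-2d-2}$,*
$$\Big|\widehat I(w)-\int w\cdot(\pi_{\exp}-\widehat\pi_0)\Big|\le C_1\eta_nN(w).$$

*Proof.* The mean of $\widehat I(w)$ is $\int w\cdot(\pi_{\exp}-\widehat\pi_0)\,p/\widehat p$. Its bias is therefore at most $LC_0^2h^{\beta+1}\|w\|_1$. For $j\ge2$, each summand has $j$th absolute moment at most $j!\,C^j\|w\|_2^2\|w\|_\infty^{j-2}$. Bernstein's inequality bounds the deviation by
$$C\Big(\sqrt{\tfrac{\log n}{n}}\,\|w\|_2+\tfrac{\log n}{n}\|w\|_\infty\Big).$$
Finally, $\sqrt{\log n/n}=\eta_n(h^{d-2}/\Lambda)^{1/2}$ and $\log n/n\le\eta_nh^{d-1}$. ∎

### A.2 Averaging over paths

For a word $I=(i_1,\dots,i_k)$, let $\phi_{I,t}=e^{t_kg_{i_k}}\circ\cdots\circ e^{t_1g_{i_1}}$. It is defined where the corresponding path stays in $D$. The next lemma is the rank argument of Sussmann (1973).

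**Lemma A.3.** *If $x,x'\in D$ lie on one leaf, there are $I$ and $t$ such that $\phi_{I,t}(x)=x'$ and the map $t\mapsto\phi_{I,t}(x)$ has rank $e$ at $t$.*

*Proof.* Fix $x$, and let $j$ be the largest rank attained over all words and times. Follow a path attaining it, retrace that path, and continue to $x'$ using Assumption 2. The appended flows are local diffeomorphisms, so this reaches $x'$ with rank $j$.

By maximality, the rank is constant near each parameter of rank $j$. The constant rank theorem therefore covers the part of the leaf inside $D$ by countably many $j$-dimensional submanifolds. This forces $j=e$. ∎

**Lemma A.4** (Path averaging). *For every compact $K\subset D$ there are a compact $K^+\subset D$ and constants $C,h_0$ such that the following hold for all $x,x'\in K$ on a common leaf.*

*(a) Every $C^1$ function $\psi$ satisfies $|\psi(x)-\psi(x')|\le C\sup_{K^+}|G^\top\nabla\psi|$.*

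*(b) For each $h\le h_0$ there is an $\mathbb R^m$-valued function $v$, supported in $K^+$, such that for all $\psi\in C^{\beta+1}$,*
$$\Big|\psi(x)-\psi(x')-\int v\cdot G^\top\nabla\psi\Big|\le Ch^{\beta+1}\|\psi\|_{C^{\beta+1}},$$
*and*
$$\|v\|_1\le C,\qquad \|v\|_\infty\le Ch^{1-d},\qquad \|v\|_2^2\le Ch^{2-d}\times\begin{cases}\log(1/h),&m=2,\\ 1,&m\ge3.\end{cases}$$

*The same $K^+,C,h_0$ work for all fields that are tangent to the leaves and sufficiently $C^1$-close to $G$ on a compact neighborhood of $K^+$.*

*Proof.* The pairs $(x,x')$ in question form a compact set. It suffices to treat those near one pair $(\bar x,\bar x')$. Choose smooth charts of the form $(y,z)$, with $y\in\mathbb R^e$, near $\bar x$ and near $\bar x'$.

**Step 1: paths with a common endpoint law.** By Lemma A.3, choose a word of rank $e$ from $\bar x$ to $\bar x$. Freeze all but $e$ of its times so that the remaining times $t$ give an invertible Jacobian along the leaf. Denote the resulting flow by $\phi_t$. For $u\in\mathbb R^m$, let $E_u$ be the time-one flow of $\sum_lu_lg_l$.

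The implicit function theorem gives a neighborhood $O$ of $\bar x$, a ball $A=\{|u|\le\alpha\}$, a ball $Y$ in the chart at $\bar x$, and a $C^1$ map $t(\xi,u,y)$ such that
$$\phi_{t(\xi,u,y)}(E_u\xi)=(y,z(\xi))\qquad\text{for }(\xi,u,y)\in O\times A\times Y .$$
Shrink these sets so that the times lie in a small ball $\mathcal T$, and so that all paths with parameters in $O\times A\times\mathcal T$ stay in a compact subset of $D$.

Draw $(u,y)$ uniformly from $A\times Y$. For each $\xi$, the pair $(u,t)$ has density at most $C$ on $A\times\mathcal T$, because $y$ is a $C^1$ function of $t$ with bounded Jacobian.

The random path has an initial leg $\Gamma_0(\lambda)=E_{\lambda u}\xi$ for $0\le\lambda\le1$. Its later legs have the form $\Gamma_j(\lambda)=\Psi_{j,t,\lambda}(E_u\xi)$. Here the $\Psi_{j,t,\lambda}$ are compositions of flows, with Jacobian determinants bounded above and below. On leg $j$ the velocity is $Gu_j$, where $u_0=u$ and all $u_j$ are bounded.

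Let $\bar\psi(z)$ be the average of $\psi(y,z)$ over $y\in Y$. The fundamental theorem of calculus gives
$$\bar\psi(z(\xi))-\psi(\xi)=\mathbb E\sum_j\int_0^1u_j\cdot(G^\top\nabla\psi)(\Gamma_j(\lambda))\,d\lambda.\tag{4}$$
Repeat the construction with a word of rank $e$ from $\bar x'$ to $\bar x$. After shrinking, we may use the same $Y$, and hence the same $\bar\psi$. Subtracting the two identities proves (a).

**Step 2: smoothing the starting points.** Take a smooth kernel $\kappa$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\beta$. Let $\mu_x$ have density $h^{-d}\kappa((\cdot-x)/h)$ in the chart at $\bar x$. Define $\mu_{x'}$ in the same way in the chart at $\bar x'$. Taylor's theorem gives
$$\int\psi\,d\mu_x=\psi(x)+O(h^{\beta+1}\|\psi\|_{C^{\beta+1}}),$$
and likewise for $x'$.

Since $z(x)=z(x')$, the two signed measures have the same image under $z$. Integrate (4) and its counterpart against them, and subtract. The $\bar\psi$ terms cancel, leaving
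$$\int\psi\,d(\mu_x-\mu_{x'})=\int G^\top\nabla\psi\cdot dv$$
for a vector measure $v$ that does not depend on $\psi$. It remains to bound its density. We treat the contribution of $\mu_x$, as the other is identical.

**Step 3: the density.** The measure $|\mu_x|$ has density at most $Ch^{-d}$ and is supported in a ball $B_h$ of radius $Ch$. Define
$$A_\zeta=\{u\in A:\zeta\in E_u(B_h)\},\qquad f(\zeta)=\int_{A_\zeta}|u|^{1-m}du .$$
The derivative of $u\mapsto E_{-u}\zeta$ at $(u,\zeta)=(0,\bar x)$ is $-G(\bar x)$, which has rank $m$. For small $O$ and $A$, this map is therefore uniformly bi-Lipschitz. Consequently,
$$\operatorname{diam}A_\zeta\le Ch,\qquad \operatorname{vol}\{\zeta:u\in A_\zeta\}\le Ch^d\quad\text{for every }u\in A.\tag{5}$$

The initial leg contributes a density of size at most
$$Ch^{-d}\int_A\int_0^1|u|\,\mathbf 1\{\lambda u\in A_\zeta\}\,d\lambda\,du\le Ch^{-d}f(\zeta),$$
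by polar coordinates.

For a later leg, bound the density of $(u,t)$ by a constant. The contribution is then dominated by an average over $(t,\lambda)$ of the images under $\Psi_{j,t,\lambda}$ of the density
$$Ch^{-d}\operatorname{vol}(A_\zeta)\le Ch^{-d}f(\zeta).$$
These images and averages increase each $L^q$ norm by at most a constant. Thus $\|v\|_q\le Ch^{-d}\|f\|_q$ for $q=1,2,\infty$, with the analogous term for $x'$ added.

The diameter bound in (5) gives
$$f(\zeta)\le Ch^m(h+|u|)^{1-m}\qquad\text{whenever }u\in A_\zeta .$$
To check this, note that if $|u|$ is at most twice the diameter bound, then $A_\zeta$ lies within $Ch$ of the origin and $f\le Ch$. Otherwise every point of $A_\zeta$ has norm at least $|u|/2$.

In particular, $\|f\|_\infty\le Ch$. Fubini's theorem and (5) give $\|f\|_1\le Ch^d$ and
$$\|f\|_2^2=\int_A|u|^{1-m}\int_{\{\zeta:u\in A_\zeta\}}f(\zeta)\,d\zeta\,du\le Ch^{d+m}\int_0^\alpha(h+t)^{1-m}dt .$$
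The right side is $O(h^{d+2}\log(1/h))$ for $m=2$ and $O(h^{d+2})$ for $m\ge3$. This proves (b).

**Step 4: stability.** We used finitely many words. Their flows and first derivatives depend continuously on the fields in $C^1$. The neighborhoods in the implicit function theorem, and all the Jacobian bounds, can therefore be chosen uniformly over nearby fields. ∎

### A.3 Proof of Theorem 4.1

Work on the event of Lemma A.1. For $\theta=(W,\varpi)\in\Theta$, write $\psi=W-V$ and $\delta=\varpi-\pi_{\exp}$. Then $\|\psi\|_{C^{\beta+1}}\le2L$ and $\|\delta\|_\infty\le2b$.

**Lemma A.5** (Linearization). *Fix a compact $K^+\subset D$. Uniformly over $\theta\in\Theta$,*
$$\gamma(G^\top\nabla\psi)(T(s))=S(s)\delta(s)+O(\eta_n)\qquad\text{if }T(s)\in K^+,\tag{6}$$
$$\Phi_\theta(s,s')-\Phi(s,s')=\gamma\big(\psi(s')-\psi(T(s))\big)+O(\eta_n)\qquad\text{if }s\in\Omega.\tag{7}$$

*Proof.* Replacing $\widehat F$ by $F$ changes $\widehat Q_W$ and its action gradient by $O(1/n)$. Hence $\nabla_aQ_W(s,\varpi(s))=O(\eta_n)$.

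Put $\psi_s(a)=\psi(F(s,a))$, so that $Q_W=Q_V+\gamma\psi_s$. Expanding the gradient at $\pi_{\exp}(s)$ gives
$$\gamma(G^\top\nabla\psi)(T(s))=S(s)\delta(s)-\gamma\nabla^2\psi_s(\pi_{\exp}(s))\,\delta(s)+O(\eta_n+b^2).\tag{8}$$
In particular, $|G^\top\nabla\psi|\le Cb$ on $T(\Omega)$.

Apply Lemma A.4(a) to a compact neighborhood of $K^+$ in $D$. Within that neighborhood, $\psi$ varies by at most $Cb$ on each leaf. By condition 1 of Assumption 2, $F(s,a)$ lies on the leaf of $T(s)$. So if $T(s)\in K^+$, then $\psi_s$ varies by at most $Cb$ on a ball of fixed radius around $\pi_{\exp}(s)$.

The function $\psi_s$ is also bounded in $C^4$ on that ball. Central second differences with step $t=b^{1/4}$ therefore give
$$\|\nabla^2\psi_s(\pi_{\exp}(s))\|\le C(b/t^2+t^2)\le C\sqrt b .$$
Since $\beta\ge3$, we have $b^{3/2}=h^{3\beta/2}\log^{3/2}n=o(\eta_n)$. Thus (8) implies (6).

Expanding $Q_W(s,\cdot)$ at $\varpi(s)$ gives
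$$Q_W(s,\varpi(s))=Q_W(s,\pi_{\exp}(s))+O(b\eta_n+b^2).$$
Since $Q_W(s,\pi_{\exp}(s))=U_V(s)+\gamma\psi(T(s))$, this proves (7). ∎

*Proof of Theorem 4.1.* The chosen weights depend only on the first half of the data. Apply Lemma A.2 at every net point. Together with Lemma A.1, these bounds hold with probability at least $1-1/n$. We show that on this event
$$\Phi-C(\eta_n+\Delta)\le\widehat\Phi\le\Phi+C\eta_n\qquad\text{everywhere.}\tag{9}$$

**Upper inequality.** The true pair $\theta_0=(V,\pi_{\exp})$ belongs to $\Theta$, because $C_0h^\beta\le b$ and $1/n=o(\eta_n)$. Also $\Phi_{\theta_0}=\Phi+O(1/n)$. At each net point, (2) and Lemma A.2 give $|\nu+\widehat I(w)-\Phi_{\theta_0}|\le B(\nu,w)$. Hence, before clipping,
$$\Phi-2B(\nu,w)-C/n\le\widehat\Phi\le\Phi+C/n.\tag{10}$$
The function $\Phi$ is Lipschitz on $\Omega\times\mathbb R^d$, and $|\Phi|\le2L$ everywhere. The upper inequality in (9) therefore survives extension and clipping.

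**Lower inequality.** This is immediate where $\Delta$ is bounded below by a constant. That includes all $s'\notin[-L,L]^d$, since $K$ is a compact subset of the interior of this cube.

In the remaining case, $s\in\Omega$ and $T(s)\in K$, and there is $x\in K$ on the leaf of $T(s)$ with $|s'-x|=\Delta(s,s')$. Let $(\bar s,\bar s')$ be the net point used for $(s,s')$. By (7),
$$\Phi_\theta(\bar s,\bar s')-\Phi(\bar s,\bar s')=\gamma\big(\psi(x)-\psi(T(s))\big)+O(\eta_n+\Delta)$$
for all $\theta\in\Theta$.

Take $v$ from Lemma A.4(b) for the pair $(x,T(s))$, and define
$$w^\circ(\tilde s)=|\det DT(\tilde s)|\;S(\tilde s)\,v(T(\tilde s)).$$
That lemma gives $N(w^\circ)\le C$. Combining it with (6) and a change of variables yields
$$\gamma\big(\psi(x)-\psi(T(s))\big)=\int w^\circ\cdot(\varpi-\pi_{\exp})+O(\eta_n).$$
The weight $w^\circ$ does not depend on $\theta$. With
$$\nu^\circ=\Phi(\bar s,\bar s')+\int w^\circ\cdot(\widehat\pi_0-\pi_{\exp}),$$
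we obtain $B(\nu^\circ,w^\circ)\le C(\eta_n+\Delta)$. The algorithm's choice is at most $\eta_n$ worse. Now (10) proves the lower inequality.

**Regret.** Let $\widehat J$ be the return for the reward $\widehat\Phi-c$, plus the constant $\mathbb EV(s_0)$. By (1), (9) and the choice of $\widehat\pi$,
$$J(\pi)\le\widehat J(\pi)+C(\eta_n+\varepsilon(\pi)),\qquad \widehat J(\pi)\le\widehat J(\widehat\pi)+\eta_n,\qquad \widehat J(\widehat\pi)\le J(\widehat\pi)+C\eta_n .$$
This proves (3). The event on which (9) holds does not involve the target.

**Uniformity.** The conditions on $V$ in Assumption 1 are open in $C^{\beta+1}$, by coercivity of $c$ and the implicit function theorem. As $V'\to V$ in that norm, the corresponding fields converge to $G$ in $C^1$ on compact subsets of $D$. They remain tangent to the leaves. Condition 2 of Assumption 2 entered only through Lemma A.4, for two fixed compact sets, and that lemma is stable. All constants are therefore uniform on a small $\mathcal V_\rho$. ∎

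*Proof of Proposition 4.3.* Define $\Theta$ using $F$ and the given $b$, and require the action gradient to vanish exactly. Put $\widehat\Phi=\inf_{\theta\in\Theta}\Phi_\theta$ for $s\in\Omega$, and $\widehat\Phi=-2L$ otherwise. The true pair is in $\Theta$, so $\widehat\Phi\le\Phi$.

Equation (8) holds without the $\eta_n$ term, so $|G^\top\nabla\psi|\le Cb$. Equation (7) holds with remainder $O(b^2)$. Lemma A.4(a) then gives $\widehat\Phi\ge\Phi-C(b+\Delta)$. Conclude using (1) as above. ∎

### A.4 Proof of Theorem 4.2

**The target.** Choose $s_0\in\Omega\setminus K$ with $T(s_0)\in\operatorname{int}K$. Any point outside $K$ and close enough to its boundary will do. The target has state space $K\cup\{s_0\}$ and starts at $s_0$.

On $K$, it follows $F$ and allows the actions with $|a|\le L$ that keep the state in $K$. For small $\rho$, the expert of every $V'\in\mathcal V_\rho$ maps $K\cup\{s_0\}$ into $K$. Hence the optimal target value on $K$ is $V'$, and following that expert there has $\Delta=0$.

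Let $x(\vartheta)$, $\vartheta\in[0,1]$, be a smooth embedded arc in $\operatorname{int}K$ on the leaf of $T(s_0)$. On the ray through $(\cos\vartheta,\sin\vartheta,0,\dots,0)$, let $a(\vartheta)$ be the first point with
$$c(a(\vartheta))=\gamma V(x(\vartheta))+L.\tag{11}$$
These actions are distinct and bounded. Allow exactly them at $s_0$, and let $a(\vartheta)$ lead to $x(\vartheta)$. Then $\varepsilon^*=0$ throughout $\mathcal V_\rho$.

Under $V'=V+\psi$, the optimal value of choosing $a(\vartheta)$ is
$$\gamma\psi(x(\vartheta))+\text{a term independent of }\vartheta.\tag{12}$$

**Proof of (a).** Choose $M\ge h^{-2/3}/C$ points $x_j$ on the arc, with mutual distances at least $3h^{2/3}$. Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to one on the ball of radius $1/2$ and zero outside the unit ball.

Write $x-x_j=u+v$, where $u\in\operatorname{range}G(x_j)$ and $v$ is orthogonal to that range. Define
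$$\psi_j(x)=c_0\eta_n\,\chi(v/h)\,\frac1k\sum_{i=0}^{k-1}\chi\big(u/(2^ih)\big),\qquad k=\begin{cases}\lfloor\frac13\log_2(1/h)\rfloor,&m=2,\\ 1,&m\ge3.\end{cases}$$
Each $\psi_j$ is supported within $h^{2/3}$ of $x_j$, where it attains its maximum $c_0\eta_n$. Moreover, $\|\psi_j\|_{C^{\beta+1}}\le Cc_0$ and $\|\psi_j\|_{C^2}\to0$. Thus $V_j=V+\psi_j\in\mathcal V_\rho$ for small $c_0$.

We claim that
$$\int|G^\top\nabla\psi_j|^2\le Cc_0^2\eta_n^2h^{d-2}/\Lambda=Cc_0^2\frac{\log n}{n}.\tag{13}$$
For $m\ge3$, this follows by scaling.

For $m=2$, the $u$-gradients of the $k$ summands are supported on annuli with disjoint interiors. They have equal energy, by scale invariance in the plane. Hence
$$\int|G(x_j)^\top\nabla\psi_j|^2\le Cc_0^2\eta_n^2h^{d-2}/k .$$
The support has volume $O(h^{4/3}h^{d-2})$. On it, $|G-G(x_j)|\le Ch^{2/3}$ and $|\nabla\psi_j|\le Cc_0\eta_n/h$. Replacing $G(x_j)$ by $G$ therefore adds $O(c_0^2\eta_n^2h^{d-2}h^{2/3})$. Since $k\asymp\log n$, this proves (13).

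Let $\pi_j$ be the expert for $V_j$. For large $n$, the function $Q_{V_j}(s,\cdot)$ is uniformly strongly concave on a fixed ball around $\pi_{\exp}(s)$, and that ball contains its maximizer. Its gradient at the center is $\gamma(G^\top\nabla\psi_j)(T(s))$. Therefore
$$|\pi_j(s)-\pi_{\exp}(s)|\le C\,|(G^\top\nabla\psi_j)(T(s))| .$$
Let $P_j$ and $P_0$ be the laws of the data under $V_j$ and $V$. The next state is a function of the state and action, so (13) gives
$$\mathrm{KL}(P_j\|P_0)=\frac n{\sigma^2}\int p\,|\pi_j-\pi_{\exp}|^2\le Cc_0^2\log n .$$

Turn a learner into a test by drawing its first target action and reporting $j$ if that action leads into $\operatorname{supp}\psi_j$. By Fano's inequality, the average success probability is at most
$$\frac{\max_j\mathrm{KL}(P_j\|P_0)+\log2}{\log M}.$$
This is at most $1/2$ for small $c_0$, since $\log M\ge(\log n)/C$. By (12), failure costs at least $\gamma c_0\eta_n$. This proves (a).

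**Proof of (b).** Every maximizer associated with a member of $\mathcal V_\rho$ satisfies $c(a)\le2L$. Take a ball containing $K$ and all $F(s,a)$ with $s\in\Omega$ and $c(a)\le2L$. Let $\psi$ be smooth and compactly supported, and equal on this ball to a small positive multiple of the first coordinate of $z$.

Then $V\pm\psi\in\mathcal V_\rho$. By condition 1 of Assumption 2, they have the same expert on $\Omega$, and hence the same law of demonstrations. Since $z$ is a submersion, $\nabla\psi(T(s_0))\ne0$.

Modify the target to have two distinct actions at $s_0$, leading to
$$x_\pm=T(s_0)\pm\varepsilon\,\frac{\nabla\psi(T(s_0))}{|\nabla\psi(T(s_0))|},$$
with costs chosen as in (11). For small $\varepsilon$, both points lie in $K$, and $\varepsilon^*\le\varepsilon$. By (12), the two hypotheses prefer opposite actions, each with a gap of at least $\varepsilon/C$. Any learner chooses wrongly with probability at least $1/2$ under one of them.

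**Proof of (c).** Repeat the construction in (a) with $k=1$, width $h_1=(\log n/n)^{1/(2\beta+d+2)}$, and amplitude $c_0h_1^{\beta+1}$. Let $T_j$ be the closed-loop map for $V_j$. Since $\psi_j\ge0$,
$$0\le U_{V_j}-U_V\le\gamma\,\psi_j\circ T_j\qquad\text{on }\Omega .$$
The maps $T_j$ are injective, with Jacobian determinants bounded away from zero. The rewards $r_j=V_j-U_{V_j}$ therefore satisfy
$$\int_\Omega(r_j-r)^2\le C\|\psi_j\|_2^2\le Cc_0^2h_1^{2\beta+2+d}=Cc_0^2\frac{\log n}{n}.$$
The laws of the labeled data again have KL divergence at most $Cc_0^2\log n$. The same application of Fano's inequality gives regret at least $\gamma c_0h_1^{\beta+1}/2$. ∎

### A.5 Proof of Proposition 5.1

We first recall the genericity argument of Lobry (1972). Since $g_1\ne0$, there are local coordinates in which $\operatorname{ad}_{g_1}^jg_2=\partial_1^jg_2$. The $d\times2d$ matrix with these columns, for $0\le j<2d$, is thus a submersive function of the jet of $g_2$. Rank-deficient matrices of this size form finitely many manifolds of codimension at least $d+1$.

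By Thom's transversality theorem, an arbitrarily small perturbation of $g_2$ makes these brackets span at every point. Using a cutoff, we obtain a smooth $\widetilde G$ that is bracket-generating on $D$, with $\widetilde G-G$ small and compactly supported in $T(\operatorname{int}\Omega)$.

For $s\in\Omega$, set $\widetilde\pi(s)=\gamma(\widetilde G^\top\nabla V)(T(s))$ and
$$\widetilde F(s,a)=F\big(s,\,a-\widetilde\pi(s)+\pi_{\exp}(s)\big)+(\widetilde G-G)(T(s))\,\big(a-\widetilde\pi(s)\big).$$
Near the boundary of $\Omega$ we have $\widetilde\pi=\pi_{\exp}$, so $\widetilde F$ extends smoothly by $F$.

By construction, $\widetilde F(s,\widetilde\pi(s))=T(s)$ and $\partial_a\widetilde F(s,\widetilde\pi(s))=\widetilde G(T(s))$. Hence $\widetilde\pi$ satisfies the first-order condition for $(\widetilde F,V)$. For a small perturbation it is the unique nondegenerate maximizer, and Assumption 1 persists. The new actuator fields are the columns of $\widetilde G$, so the Chow–Rashevskii theorem gives Assumption 2 with $e=d$. ∎
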